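# Restricted isometry property on Banach lattices without independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Junge and Lee proved a restricted isometry property (RIP) for sparsity models given by a Banach lattice whose dual has type 2. They take $m$ independent group structured measurements, each of size $d$, and their bound carries the factor $(1+\ln d)^5(1+\ln m)^5$. We show that independence can be replaced by a scalar Bernstein inequality. The resulting bound has two logarithms and depends neither on $d$, nor on the dimension of the lattice, nor on the size of the group. It covers a single trajectory of a random walk with a spectral gap, even when the walk has no finite mixing time. For $L_q$ with $1<q<2$, the bound has the optimal order among such sampling schemes, including the second logarithm. For independent samples we obtain the factor $T^4\ln m$, where $T$ is the type 2 constant, and we show that the fourth power is necessary.

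**Keywords** – Restricted isometry property, sparsity, Banach lattice, spectral gap, relative entropy. **Mathematics Subject Classification** – 46B42, 60E15, 94A20.

## 1 Introduction

A measurement operator has RIP on a signal model if it nearly preserves the energy of every signal in the model. In the framework of Junge and Lee [13, 14], the model is described by the norm of a Banach space, and the measurements are random translates of one instrument under a group. This paper strengthens the infinite-dimensional theorem of [14].

Let $X$ be a separable real Banach lattice whose dual has type 2, and put $T=T_2(X^*)$. Complex lattices reduce to real ones by passing to $X\oplus X$, which only affects numerical constants. For a linear map $u:X\to\ell_2^d$, define
$$\alpha(u)=\inf\{\|y\|_{X^*}: y\ge0,\ \|uf\|_2\le\langle y,|f|\rangle\ \text{ for all } f\in X\}.$$
The function $y=(\sum_l|u^*e_l|^2)^{1/2}$ used in [14] is admissible here. If $d=1$, then $\alpha(u)=\|u\|$.

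Let $(G,P)$ be a probability space, and let $(u_g)_{g\in G}$ be a measurable family with $\alpha(u_g)\le\alpha$. Put $\|f\|_P^2=\int\|u_gf\|_2^2\,dP(g)$. The distortion of a sample $g_1,\dots,g_m$ at sparsity level $s$ is
$$\Delta=\sup_{\|f\|_X\le\sqrt s,\ \|f\|_P\le1}\left|\frac1m\sum_{j=1}^m\|u_{g_j}f\|_2^2-\|f\|_P^2\right|.$$
We write $S=s\alpha^2$ and assume $S\ge1$ and $\delta,\zeta\in(0,1)$. The family is *group structured* if $P$ is the Haar measure of a compact metrizable group and $u_g=u\sigma(g)$, where $\sigma$ is a strongly continuous action by lattice isometries.

**Theorem 1.1** (A paraphrase of [14, Theorem 5.1]). *Consider a group structured family on a lattice of functions on $[0,1]$, where each $\sigma(g)$ is unitary and commutes with pointwise operations. Let $\alpha=\|(\sum_l|u^*e_l|^2)^{1/2}\|_{X^*}$. Independent Haar samples have distortion at most $\delta$ on $\{\|f\|_X\le\sqrt s,\ \|f\|_P=1\}$ with probability at least $1-\zeta$, provided*
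$$m\ge C\delta^{-2}S\left\{T^2(1+\ln d)^5(1+\ln m)^5+\ln\zeta^{-1}\right\}.$$

### 1.1 RIP without independence

Our only assumption on the sample concerns one bounded scalar function at a time.

**Definition 1.2** (Bernstein sampler). *Let $\kappa\ge1$. A random sequence $g_1,\dots,g_m$ is a $\kappa$-Bernstein sampler if every measurable $h:G\to[-1,1]$ satisfies*
$$\mathbb E\exp\Big(\frac1\kappa\sum_{j=1}^m\big(h(g_j)-Ph\big)\Big)\le2\exp\Big(\frac m\kappa Ph^2\Big).\tag{1}$$

Independent samples qualify with $\kappa=2$. We will check that a stationary Markov chain with spectral gap $\gamma$ qualifies with $\kappa=13/\gamma$.

**Definition 1.3** (Lattice parameters). *Let $2\le r\le p<\infty$ and $M\ge1$. We say that $X$ has parameters $(r,p,M)$ if each finite-dimensional sublattice has a lattice norm $\|\cdot\|_\circ$ with $M^{-1}\|f\|_X\le\|f\|_\circ\le\|f\|_X$ whose dual norm $\|\cdot\|_*$ is $r$-convex and $p$-concave with constant one:*
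$$\Big\|\Big(\sum_i|x_i|^r\Big)^{1/r}\Big\|_*^r\le\sum_i\|x_i\|_*^r,\qquad\sum_i\|x_i\|_*^p\le\Big\|\Big(\sum_i|x_i|^p\Big)^{1/p}\Big\|_*^p.$$

This is no restriction on $X$, which always has parameters $(2,CT^2,CT)$ by Lemma 2.1. For $1<q\le2$, the space $L_q$ has parameters $(q',q',1)$.

**Theorem 1.4.** *Let $X$ have parameters $(r,p,M)$, and put*
$$L=\ln\frac{eM^2S}{\delta},\qquad\bar p=p+\ln\Big(1+\min\Big\{L,\frac1{r-2}\Big\}\Big).$$
*Every $\kappa$-Bernstein sampler satisfies $\Delta\le\delta$ with probability at least $1-\zeta$, provided*
$$m\ge C\kappa M^2S\left\{\delta^{-2}\big(\bar pL+\ln\zeta^{-1}\big)+\delta^{-1}\bar pL^2\right\}.\tag{2}$$

**Corollary 1.5.** *Suppose that the family is group structured. Let $z_1,z_2,\dots$ be i.i.d. elements of $G$ such that the operator $h\mapsto\mathbb Eh(z_1\,\cdot)$ has norm at most $1-\gamma<1$ on the mean zero functions in $L_2(G)$. Then Theorem 1.4 holds for $g_j=z_j\cdots z_1$ with $\kappa=13/\gamma$.*

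For example, $SO(3)$ has such a walk with six possible steps and $\gamma=1-\sqrt5/3$ [19]. It provides RIP from $O(m)$ random bits, although its law is singular to Haar measure at every time.

The proof of Theorem 1.1 uses independence through symmetrization, which replaces coverings in $L_\infty(G)$ by coverings in $\ell_\infty^m$. That step is unavailable here. Among earlier results for dependent samples, the matrix expander Chernoff bound [10] treats Euclidean models at the cost of a logarithm of the dimension. Naor, Rao and Regev [20] give dimension-free bounds for $L_p$-valued sums, whereas RIP concerns sums of quadratic forms. Rao [22] treats general Banach spaces once the number of samples exceeds a threshold depending on the space.

The main new tool is Lemma 3.1, a randomized sketch of a lattice element whose relative entropy is independent of the dimension.

### 1.2 RIP with independent samples

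**Theorem 1.6.** *Let $X$ have parameters $(r,p,M)$, and let $m\ge16$. Independent samples from $P$ satisfy $\Delta\le\delta$ with probability at least $1-\zeta$, provided*
$$m\ge C\delta^{-2}S\big(\Lambda+\ln\zeta^{-1}\big),\qquad\Lambda=\min\left\{M^2p\ln m,\ T^2(\ln m\,\ln\ln m)^2\right\}.\tag{3}$$
*In particular, one may replace $\Lambda$ by $T^4\ln m$.*

The second term in the minimum shows that this contains Theorem 1.1 for all values of the parameters.

For scalar measurements, a single logarithm is known from Rudelson [23] in Hilbert space. Guédon, Mendelson, Pajor and Tomczak-Jaegermann [11] extended it to 2-uniformly convex spaces, with a higher power of the convexity constant. For the $\ell_1^N$ model and flat unitary matrices, Burstein, Iosevich and Krause [7] recently obtained the order $s\ln(2s)\ln(2eN/s)$ at fixed distortion, improving on [6, 12]. Theorem 1.6 allows blocks of any size and identifies the optimal power of $T$.

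### 1.3 Lower bounds

**Theorem 1.7.** *Let $\delta\le1/4$. In each of the following cases there is a group structured family, with $G$ finite and $d=1$, for which $\Delta>\delta$ with probability at least $1/2$.*

*(a) $X=L_q$ with $1<q\le2$, $N$ is large, $N\le S\le q'N$, and $\delta\ge N^{-1/4}$. The sample is a suitable $128$-Bernstein sampler of any given size $N\le m\le c\delta^{-1}N\ln^2N$.*

*(b) $X=L_q$ with $1<q\le2$, and $S$ is a large integer. The samples are independent and $m\le c\delta^{-2}S\ln S$.*

*(c) $b$ is a large integer, $N\ge(160b^4)^{5b}$ is prime, $T^2\le Cb$, and $S=N(N-1)/b^2$. The samples are independent and $m\le c\delta^{-2}b^2S\ln S$.*

Repeating each sample $R$ times multiplies both $m$ and $\kappa$ by $R$ and leaves $\Delta$ unchanged. Fix $q\in(1,2)$, and let $\kappa\ge128$ and $S^{-1/4}\le\delta\le1/4$. At constant confidence, Theorems 1.4 and 1.7 then show that the worst-case sample complexity of $\kappa$-Bernstein samplers on $L_q$ has the order
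$$\kappa S\left(\delta^{-2}\ln S+\delta^{-1}\ln^2S\right).$$

Part (c) shows that $T^4\ln m$ is sharp. With the smallest admissible prime we have $b\gtrsim\ln S/\ln\ln S$, so the exponent of $\ln m$ in the second term of (3) cannot be lowered either.

The sampler in (a) is not a Markov chain. We do not know whether Markov chains need the second logarithm, or whether the term $\ln L$ in $\bar p$ is needed when $r=2$.

### 1.4 Notation

The letters $c,C$ denote positive numerical constants, and $x\lesssim y$ means $x\le Cy$. The conjugate exponent of $q$ is $q'$, and $1/0=\infty$. Shannon entropy and relative entropy are denoted by $H$ and $\mathrm{KL}$. We put
$$t_k=2^{-k},\qquad Ph=\int h\,dP,\qquad D(h)=\sum_{j=1}^m\big(h(g_j)-Ph\big).$$

## 2 Approximation across amplitude levels

We begin with a reduction. By separability, it suffices to prove the upper bounds for finite subsets $F$ of the model. A lattice with a type 2 dual is reflexive, so $F$ can be approximated in norm from a finite-dimensional sublattice [18]. The dual of this sublattice is a quotient of $X^*$, so its type 2 constant is no larger.

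We may therefore assume that $X=\mathbb R^n$ with the coordinate order. After rescaling,
$$\alpha(u_g)\le1,\qquad F\subset\{f:\|f\|_X\le1,\ \|f\|_P^2\le1/S\}.$$
Since $\delta$ may be changed by a numerical factor, our task is to show that
$$\max_{f\in F}\big|D(g\mapsto\|u_gf\|_2^2)\big|\le C\delta m/S.\tag{4}$$

The first two lemmas collect classical facts with the constants that we need.

**Lemma 2.1.** *The lattice $X$ has parameters $(2,CT^2,CT)$. For any parameters $(r,p,M)$ we have $T^2\le M^2p$, and every bounded random vector $\xi\in X$ satisfies*
$$\mathbb E\|\xi\|_\circ^2\ge\|\mathbb E\xi\|_\circ^2+\frac1{2p}\mathbb E\|\xi-\mathbb E\xi\|_\circ^2.\tag{5}$$

*Proof.* We work in $X^*$ and put $\ell=\lceil4T^2\rceil$. Let $y$ be a sum of disjoint vectors $y_\varepsilon$ indexed by $\varepsilon\in\{\pm1\}^\ell$. The vectors $x_i=\sum_\varepsilon\varepsilon_iy_\varepsilon$ satisfy $|x_i|=|y|$ and $|\sum_i\varepsilon_ix_i|\ge\ell|y_\varepsilon|$. The type inequality thus gives $\|y\|\ge2\min_\varepsilon\|y_\varepsilon\|$.

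By iteration, disjoint vectors $y_1,y_2,\dots$ with decreasing norms and sum $y$ satisfy $\|y_k\|\le2k^{-1/\ell}\|y\|$. Hence $(\sum_k\|y_k\|^{2\ell})^{1/2\ell}\le3\|y\|$. The extreme points of $\{(v_k):\sum_k|v_k|\le1\}$ are disjoint families. So the map $v\mapsto yv$ on $\ell_\infty^n$ has $(2\ell,1)$-summing norm at most $3\|y\|$.

Pisier's factorization theorem [21] states that a $(q,1)$-summing operator $U$ on $\ell_\infty^n$ admits a probability measure $\nu$ with
$$\|Uv\|\le q^{1/q}\pi_{q,1}(U)\|v\|_{L_1(\nu)}^{1/q}\|v\|_\infty^{1-1/q}.$$
Thus $\|y1_E\|\le6\|y\|\nu(E)^{1/2\ell}$. Integration over level sets gives $\|yv\|\le12\|y\|\|v\|_{L_{4\ell}(\nu)}$. Taking $y=(\sum_i|x_i|^{4\ell})^{1/4\ell}$ and $v=x_i/y$ for arbitrary vectors $x_i$ shows that $X^*$ is $4\ell$-concave with constant $12$.

By Khintchine's inequality, $X^*$ is 2-convex with constant $\sqrt2T$. The Figiel–Johnson renorming [18, Proposition 1.d.8] makes both constants equal to one, with distortion at most their product. This proves the first claim.

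For the other claims, use Bonami's two-point inequality [4],
$$\Big(\frac{|x+y|^p+|x-y|^p}2\Big)^{1/p}\le(x^2+py^2)^{1/2}.$$
Since $\|\cdot\|_*$ is $p$-concave and 2-convex, we get $\|x+y\|_*^2+\|x-y\|_*^2\le2\|x\|_*^2+2p\|y\|_*^2$. Iteration gives $T^2\le M^2p$. The dual inequality [3] is
$$\|f+h\|_\circ^2+\|f-h\|_\circ^2\ge2\|f\|_\circ^2+2\|h\|_\circ^2/p.$$
Take $f=(\xi+\mathbb E\xi)/2$ and $h=(\xi-\mathbb E\xi)/2$. Then (5) follows from Jensen's inequality. $\square$

**Lemma 2.2** (Little Grothendieck inequality). *If $\alpha(u)\le1$, there is a random vector $x$ with finitely many values in the unit ball of $X^*$ such that $\|uv\|_2^2\le\frac\pi2\mathbb E\langle x,v\rangle^2$ for all $v$.*

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and put $x_i=\|ue_i\|_2\operatorname{sign}\langle ue_i,\xi\rangle$. Then $\|x\|_{X^*}\le\alpha(u)$ and $uv=\sqrt{\pi/2}\,\mathbb E[\xi\langle x,v\rangle]$. Apply Bessel's inequality. $\square$

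The next lemma charges the approximations at all scales to a single convex potential. This idea is due to Burstein, Iosevich and Krause [7], who implement it by mirror descent. We use conditional expectations and entropy, in the spirit of information-theoretic chaining [2]. The resulting approximation does not depend on the instrument.

**Lemma 2.3.** *Let $f$ be a random vector with finitely many values in the unit ball of $X$. Let $J\ge1$ and $\beta\in(0,1)$. There are functions $W_1,\dots,W_J$ of $f$, each determining the preceding ones, such that*
$$\sum_{k\le J}t_k^2H(W_k)\lesssim M^2p\,(J+\ln\beta^{-1}).$$
*Moreover, for every fixed $u$ with $\alpha(u)\le1$, the vectors $f_k=\mathbb E[f\mid W_k]$ satisfy*
$$\mathbb P\{\|u(f-f_k)\|_2>2t_k\}\le\beta.$$

*Proof.* Put $\eta=\beta t_J^2/8$. Starting from the trivial partition of the range of $f$, we refine in stages $k=1,\dots,J$. At stage $k$, suppose that there are a cell $A$ and a vector $x$ in the unit ball of $X^*$ for which the event $\{\langle x,f-\mathbb E[f|A]\rangle>t_k\}$ has conditional probability $\theta>\eta$ given $A$. Then split $A$ along this event. The split is proper because the tested variable has conditional mean zero. The stage therefore terminates, and $W_k$ records the resulting cell.

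A split raises the entropy by at most $\mathbb P(A)\theta\ln(e/\eta)$. By (5), it raises $\mathbb E\|\mathbb E[f\mid\text{cell}]\|_\circ^2$ by at least $\mathbb P(A)\theta t_k^2/(2M^2p)$. The latter quantity stays in $[0,1]$. With $H(W_0)=0$, we obtain
$$\sum_kt_k^2\big(H(W_k)-H(W_{k-1})\big)\le2M^2p\ln(e/\eta).$$
Summing a geometric series gives the entropy bound.

Put $v=f-f_k$. At the end of stage $k$, we have $\mathbb P\{|\langle x,v\rangle|>t_k\}\le2\eta$ for every $x$ in the unit ball. Take $x$ from Lemma 2.2, independent of $f$. If $\|uv\|_2>2t_k$, then $\mathbb E_x\langle x,v\rangle^2>2t_k^2$. Since $|\langle x,v\rangle|\le2$, this forces $\mathbb P_x\{|\langle x,v\rangle|>t_k\}>t_k^2/4$. By Fubini's theorem and Markov's inequality, that happens with probability at most $8\eta/t_k^2\le\beta$. $\square$

As in [6, 7, 12], we sort the measurements by amplitude. Write $a(g)=\|u_gf\|_2\le1$. Let $k(g)$ be the first $k\le J$ with $\|u_gf_k\|_2\ge4t_k$, and let $k(g)=J$ if there is none. The sets $\{g:k(g)=k\}$ and $\{g:k(g)>k\}$ are determined by $W_k$.

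Call $g$ *good* if $\|u_g(f-f_k)\|_2\le2t_k$ for all $k\le J$, and *bad* otherwise. For good $g$, the triangle inequality gives
$$a(g)\le12\,t_{k(g)},\qquad t_{k(g)}^2\le a(g)^2+t_J^2.\tag{6}$$

## 3 RIP of Bernstein samplers

Lemma 2.3 locates the amplitudes only up to a constant factor. It also leaves a small bad set, which depends on $f$ and may contain sample points. The following lemma handles both difficulties. Its proof is given at the end of the section.

**Lemma 3.1.** *Let $X$ have parameters $(r,p,1)$, and let $t,\beta\in(0,1]$. There are a probability measure $Q$, probability measures $\rho_f$ for $\|f\|_X\le1$, and a measurable map $(u,\theta)\mapsto Z_u(\theta)\in\mathbb R^d$ such that*
$$\mathrm{KL}(\rho_f\|Q)\lesssim t^{-2}\Big\{p+\ln\Big(1+\min\Big\{\ln\frac e\beta,\frac1{r-2}\Big\}\Big)\Big\}.$$
*For $\theta\sim\rho_f$ and every $u$ with $\alpha(u)\le1$,*
$$\|\mathbb EZ_u-uf\|_2\le\beta,\qquad\mathbb E\|Z_u-\mathbb EZ_u\|_2^2\le t^2.$$

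### 3.1 From scalar concentration to RIP

*Proof of Theorem 1.4.* Passing to the norm $\|\cdot\|_\circ$ replaces $S$ by $M^2S$, so we may assume $M=1$.

Suppose that (4), with a large constant $C_1$, fails with probability greater than $\zeta$. Then there are a sign $\epsilon$, an event $\mathcal B$ of probability at least $\zeta/2$, and a sample-dependent $f\in F$ such that $\epsilon D(a^2)>C_1\delta m/S$ on $\mathcal B$. Write $\tilde{\mathbb E}$ for expectation conditional on $\mathcal B$.

Apply Lemma 2.3 to the conditional law of $f$, with
$$J=\lceil\log_4S\rceil+1,\qquad\beta=\frac{\delta}{16JS^2}.$$
Then $1/(16S)\le t_J^2\le1/(4S)$, $\beta\le\delta t_J^2$ and $J+\ln\beta^{-1}\lesssim L$. Put $\chi_k(g)=1_{\{k(g)=k\}}$ and $\tau=\sum_kt_k^2\chi_k$. By Lemma 2.3 and (6),
$$\sum_kt_k^2H(W_k)\lesssim pL,\qquad\tilde{\mathbb E}P(\text{bad})\le J\beta,\qquad\tilde{\mathbb E}P\tau\le2/S.\tag{7}$$

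**Step 1: Change of measure.** We use the standard PAC-Bayesian argument [8]. Let $W$ be a function of $f$. Given the sample, draw $\theta$ from a law depending on $f$ whose relative entropy with respect to a fixed measure $Q$ is at most $K$. If $h_{w,\theta}$ is a measurable family of functions on $G$ bounded by $b$, then
$$\tilde{\mathbb E}D(h_{W,\theta})\le\kappa b\big(H(W)+K+\ell\big)+\frac mb\tilde{\mathbb E}Ph_{W,\theta}^2,\qquad\ell:=\ln(4/\zeta).\tag{8}$$
To see this, compare the conditional law of $(\text{sample},W,\theta)$ with the product of the original law of the sample, the conditional law of $W$, and $Q$. The relative entropy is at most $\ln(2/\zeta)+H(W)+K$. Under the product law, (1) bounds the expectation of $\exp\{D(h)/(\kappa b)-mPh^2/(\kappa b^2)\}$ by $2$. The Donsker–Varadhan inequality now gives (8).

**Step 2: Estimating the energy at each level.** Let $Z,Z'$ be two independent sketches from Lemma 3.1 with $t=t_k$, and put $Y_k(g)=\langle Z_{u_g},Z'_{u_g}\rangle$. The relative entropy is $O(\bar p/t_k^2)$, and
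$$|\mathbb E_\theta Y_k-a^2|\le3\beta,\qquad\mathbb E_\theta Y_k^2\lesssim(a+t_k)^4.$$
Clip $Y_k$ to $[-b_k,b_k]$, where $b_k=t_k^2/\delta$, and multiply by $\chi_k$. Call the result $h_k$.

Clipping changes $Y_k$ by at most $\min\{|Y_k|,Y_k^2/b_k\}$. Hence, at every $g\in G$,
$$\Big|a^2-\sum_k\mathbb E_\theta h_k\Big|\lesssim\delta\tau+a^21_{\{a>64t_{k(g)}\}}.\tag{9}$$
By (6), we have $\mathbb E_\theta h_k^2\lesssim\chi_k(t_k^4+1_{\rm bad})$. Apply (8) with $W=W_k$ and $b=b_k$, sum over $k$, and use (7). This gives
$$\sum_k\tilde{\mathbb E}D(\epsilon h_k)\lesssim\frac\kappa\delta(pL+\bar pJ+\ell)+\delta m\Big(\frac1S+\frac{J\beta}{t_J^2}\Big)\lesssim\frac\kappa\delta(\bar pL+\ell)+\frac{\delta m}S.\tag{10}$$
In the same way, (8) applied to $t_k^2\chi_k$ with $b=t_k^2$ gives
$$\tilde{\mathbb E}D(\tau)\lesssim\kappa(pL+\ell)+m/S.\tag{11}$$

**Step 3: Underestimated amplitudes.** For $1\le l\le J-6$, take $\lceil C\ln\beta^{-1}\rceil$ independent sketches with $t=t_l/16$. Their total relative entropy is $O(\bar pL/t_l^2)$. Let $\psi_l(g)$ be the indicator that at least half of them satisfy $\|Z_{u_g}\|_2\ge t_l/2$.

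Since $\beta\le t_l/16$, each sketch has error less than $t_l/4$ with probability at least $7/8$. By Hoeffding's inequality,
$$\mathbb E_\theta\psi_l(g)\ge\tfrac12\ \text{ if }a(g)>t_l,\qquad\mathbb E_\theta\psi_l(g)\le\beta\ \text{ if }a(g)\le t_l/4.$$
Define
$$h_l'=t_l^2\psi_l1_{\{k(g)>l+5\}},\qquad E=8\sum_l\mathbb E_\theta h_l'.$$
If $a>64t_{k(g)}$, then the index $l$ with $t_l<a\le2t_l$ satisfies $k(g)>l+5$. So the last term in (9) is at most $E$, at every point of $G$.

If $g$ is good and $k(g)>l+5$, then $a(g)\le t_l/4$ by (6). It follows that $\tilde{\mathbb E}Ph_l'\le t_l^2(J+1)\beta$. Apply (8) with $W=W_{l+5}$ and $b=t_l^2$, and sum over $l$. We obtain
$$\tilde{\mathbb E}PE\lesssim\delta/S,\qquad\tilde{\mathbb E}D(E)\lesssim\kappa(\bar pL^2+\ell)+\delta m/S.\tag{12}$$

**Step 4: Conclusion.** By (9),
$$\epsilon D(a^2)\le\sum_k\mathbb E_\theta D(\epsilon h_k)+C\big\{D(\delta\tau+E)+2mP(\delta\tau+E)\big\}.$$
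Combining (7) with (10)–(12) yields
$$\tilde{\mathbb E}\,\epsilon D(a^2)\lesssim\kappa\big\{\delta^{-1}(\bar pL+\ell)+\bar pL^2\big\}+\delta m/S\lesssim\delta m/S,$$
where the last step uses (2). This contradicts the definition of $\mathcal B$ when $C_1$ is large enough. $\square$

### 3.2 Random walks and individual instruments

Bernstein inequalities for Markov chains go back to Lezaud [16]. We include a proof of the form used here.

*Proof of Corollary 1.5.* Consider a stationary chain with marginal $P$ whose transition operator $\mathsf P$ has norm at most $1-\gamma$ on mean zero functions. Let $|h|\le1$, and put $\varsigma^2=Ph^2$, $\lambda=\gamma/13$ and $w=e^{\lambda(h-Ph)}$. Then
$$Pw\le1+\lambda^2\varsigma^2,\qquad\|w-1\|_2\le2\lambda\varsigma,\qquad(1-\gamma)\|w\|_\infty\le1-\gamma/3.$$
For $v\ge0$, let $x=Pv$ and $y=\|v-Pv\|_2$. The corresponding quantities for $w\,\mathsf Pv$ satisfy
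$$x'\le(1+\lambda^2\varsigma^2)x+2\lambda\varsigma y,\qquad y'\le2\lambda\varsigma x+(1-\gamma/3)y.$$
Thus $x+6\lambda\varsigma y/\gamma$ grows by a factor of at most $1+13\lambda^2\varsigma^2/\gamma=1+\lambda\varsigma^2$. Iterating $m$ times from $v=1$ proves (1) with $\kappa=13/\gamma$.

Now let $g_0$ be an independent Haar element. The sequence $(g_jg_0)$ is such a stationary chain. It has the same distortion as $(g_j)$, because $\sigma(g_0)$ preserves both $\|\cdot\|_X$ and $\|\cdot\|_P$. $\square$

Because the theorems hold for all lattices with type 2 dual, the parameter $S$ can be adapted to the instrument.

**Corollary 3.2.** *For a group structured family with $d=1$, let*
$$S_*=\sup\{|uf|^2:\|f\|_X\le\sqrt s,\ \|f\|_P\le1\}\le S.$$
*Theorems 1.4 and 1.6 and Corollary 1.5 hold with $r=2$ and with $\max\{1,2S_*\}$ in place of $S$. Conversely, every sample with $\Delta\le1$ has $m\ge S_*/2$.*

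*Proof.* The lattice $X\oplus_2L_2(G)$ has parameters $(2,p,M)$, and its dual has type 2 constant $T$. The map $\iota f=(f/\sqrt s,(u_gf)_{g\in G})$ sends the model into the ball of radius $\sqrt2$, and $|uf|\le\sqrt{S_*}\|\iota f\|$. Extend $u$ to this lattice by the Hahn–Banach theorem. Let $G$ act by $\sigma$ on the first summand and by right translation on the second. This action intertwines with $\iota$, so the upper bounds follow.

For the converse, the supremum of $|u_{g_1}f|^2$ over the model equals $S_*$ by invariance, and it is at most $m(1+\Delta)$. $\square$

For fixed $X$, $\delta$ and $\kappa$, this determines the sample complexity of every scalar instrument up to logarithms.

The gain over $S$ can be polynomial. In [14, Theorem 5.7], one samples values of a mean zero periodic function $h$ with $\|h'\|_q\le\sqrt s$ and $\|h\|_2\le1$. A real such function vanishes somewhere, so
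$$\|h\|_\infty^{1+2/q'}\le2\int|h|^{2/q'}|h'|\le2\|h\|_2^{2/q'}\|h'\|_q.$$
Hence $S_*\lesssim s^{q/(3q-2)}$, which replaces the factor $s$ in that theorem.

### 3.3 A dimension-free sketch

Sampling coordinates of $f$, as in Maurey's empirical method and in the $\ell_q^n$ protocols of [1], costs about $\ln n$ per coordinate. To avoid this cost, we plant the sampled coordinates in a sparse Poisson process, and the instrument inspects only a region determined by its own weights. Poisson processes play a related role in channel simulation [17].

*Proof of Lemma 3.1.* It suffices to obtain a numerical bound on the variance, with the stated entropy for $t=1$. The general case follows by averaging $\lceil C/t^2\rceil$ independent copies.

**Step 1: Weights.** Put $y_i=\|ue_i\|_2$, so that $\|y\|_*\le1$. By $p$-concavity, the function $w\mapsto\|yw^{1/p}\|_*^p$ is concave and homogeneous on $\mathbb R_+^n$. Let $\nu$ be its supergradient at $(1,\dots,1)$ of least Euclidean norm, which is a measurable choice. Then $\nu\ge0$, $\sum_i\nu_i\le1$, and
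$$\|y1_I\|_*^p\le\nu(I)\quad\text{for all }I\subset\{1,\dots,n\}.$$

By duality, $X$ is $r'$-concave with constant one. The same argument gives $\mu\ge0$, depending only on $f$, with $\sum_i\mu_i\le1$ and $\|fv\|_X\le\|v\|_{L_{r'}(\mu)}$ for all $v$. In particular $\mu_i>0$ on the support of $f$. On that support put $c_i=f_i/\mu_i$ and $v_i=|c_i|y_i$. Duality gives $\sum_{i\in I}\mu_iv_i^r\le\|y1_I\|_*^r$. With Hölder's inequality, we obtain
$$\sum_i\mu_iv_i^r\le1,\qquad\sum_{i\in I}\mu_iv_i^2\le\nu(I)^{2/p}.\tag{13}$$

**Step 2: Regions.** On $\{1,\dots,n\}\times(\mathbb R\setminus\{0\})\times(0,\infty)$, let $\lambda$ be the product of counting measure, $dz/|z|$ and $d\omega$. Define
$$A_f=\{(i,z,\omega):f_i\ne0,\ 1\le z/c_i\le2,\ \omega\le\mu_i\},\qquad\varphi(i,z,\omega)=z\,ue_i.$$
Write $|\varphi|$ for the Euclidean norm. On $A_f$ we have $|\varphi|\le2v_i$, and
$$\lambda(A_f)\le1,\qquad\int_{A_f}\varphi\,d\lambda=uf,\qquad\int_{A_f}|\varphi|^2d\lambda\le4.$$

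Let $V=7/\beta$ and $j_0=\lceil\log_2V\rceil$. For $0\le j\le j_0$, define
$$R_j=\big\{2^{-j}\le|\varphi|\le V,\ \ \omega\max\{1,|\varphi|\}^r\le2^{(j+2)p}\nu_i\big\}.$$
These sets increase with $j$, have finite measure, and depend only on $u$. Put $B_0=R_0$ and $B_j=R_j\setminus R_{j-1}$. Integrating first in $\omega$ gives
$$\int_{R_j}|\varphi|^2d\lambda\le2^{(j+2)p}K,\qquad K:=1+2\int_1^Vw^{1-r}dw.\tag{14}$$

Let $I_j$ consist of the $i$ in the support of $f$ with $\mu_i\max\{1,2v_i\}^r>2^{(j+2)p}\nu_i$. By (13),
$$\nu(I_j)\le(1+2^r)2^{-(j+2)p}\le2^{-jp}.$$
A point of $A_f\setminus R_j$ with $|\varphi|\le V$ has either $|\varphi|<2^{-j}$ or $i\in I_j$. A second use of (13) gives
$$\int_{(A_f\setminus R_j)\cap\{|\varphi|\le V\}}|\varphi|^2d\lambda\le5\cdot4^{-j},\qquad\text{and hence}\qquad\int_{A_f\cap B_j}|\varphi|^2d\lambda\le20\cdot4^{-j}.\tag{15}$$

**Step 3: The sketch.** Put $\pi_j=8^{-j}2^{-(j+2)p}/K$. Let $\theta=(\Pi_j)_{j\le j_0}$ consist of independent Poisson processes. Their intensities are $\pi_j\lambda$ under $Q$ and $(\pi_j+2^{-j}1_{A_f})\lambda$ under $\rho_f$. The formula for the relative entropy of Poisson processes gives
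$$\mathrm{KL}(\rho_f\|Q)=\lambda(A_f)\sum_j\Big\{(\pi_j+2^{-j})\ln\Big(1+\frac{2^{-j}}{\pi_j}\Big)-2^{-j}\Big\}\le\sum_j2^{-j}\ln\Big(1+\frac1{\pi_j}\Big)\lesssim p+\ln K.$$
This is the required entropy bound, since $K\le1+2\min\{\ln V,1/(r-2)\}$.

Define
$$Z_u=\sum_{j\le j_0}2^j\sum_{x\in\Pi_j\cap B_j}\varphi(x).$$
The symmetry $z\mapsto-z$ gives $\int_{B_j}\varphi\,d\lambda=0$. Therefore, under $\rho_f$, we have $\mathbb EZ_u=\int_{A_f\cap R_{j_0}}\varphi\,d\lambda$. We bound the missing part by (15) and Cauchy–Schwarz where $|\varphi|\le V$, and by the second moment where $|\varphi|>V$:
$$\|\mathbb EZ_u-uf\|_2\le\sqrt5\,2^{-j_0}+4/V\le\beta.$$
Finally, (14) and (15) show that the variance is
$$\sum_j4^j\Big(\pi_j\int_{B_j}|\varphi|^2d\lambda+2^{-j}\int_{A_f\cap B_j}|\varphi|^2d\lambda\Big)\le21\sum_j2^{-j}\le42.\qquad\square$$

## 4 RIP of independent samples

*Proof of Theorem 1.6.* Condition (3) and Lemma 2.1 imply $m\ge\max\{S,T^2\}$. Fix the sample and put $R^2=\max_{f\in F}\sum_j\|u_{g_j}f\|_2^2$. Let $\xi_j$ be independent standard Gaussian variables. We claim that
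$$\mathbb E\max_{f\in F}\Big|\sum_j\xi_j\|u_{g_j}f\|_2^2\Big|\lesssim\sqrt\Lambda\,(R+1).\tag{16}$$
Let $f=f(\xi)$ attain the maximum, and put $J=\lceil\log_4m\rceil$.

**Step 1: Approximations.** We construct $W_k$ and $f_k$ such that $\sum_kt_k^2H(W_k)\lesssim\Lambda$ and all $g_j$ are good with probability at least $1-m^{-2}$. For the first term in $\Lambda$, this is Lemma 2.3 with $\beta=m^{-4}$.

For the second term, draw $n_0$ copies of the vector $x$ that Lemma 2.2 associates with $u_{g_j}$. By symmetrization, contraction and type 2, the empirical mean of $\langle x,v\rangle^2$ has expected uniform error $O(T/\sqrt{n_0})$ over $\|v\|_X\le2$. Hence there is a set $\mathcal N$ of at most $m^C$ functionals of norm at most one such that
$$\max_j\|u_{g_j}v\|_2^2\le\frac\pi2\Big(\max_{x\in\mathcal N}\langle x,v\rangle^2+t_J^2\Big)\qquad\text{whenever }\|v\|_X\le2.\tag{17}$$

We use the following bound of Rudelson and Vershynin [24, (1.4)]. For a class bounded by one on $N$ points and any $\varepsilon\in(0,1)$, the $L_\infty$ entropy at scale $t$ is at most $Cv\ln(N/vt)\ln^\varepsilon(2N/v)$, where $v$ is the shattering dimension at scale $c\varepsilon t$.

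If the unit ball of $X$ shatters $x_1,\dots,x_v\in\mathcal N$ at scale $t'$, then $\|\sum_i\pm x_i\|\ge vt'/2$ for all signs. So $v\le4T^2/t'^2$. Taking $\varepsilon=1/\ln\ln m$, we obtain a $t_k$-net of the ball in $\ell_\infty(\mathcal N)$ whose cardinality has logarithm at most $CT^2t_k^{-2}\ln m\,(\ln\ln m)^2$.

Let $f_k$ be a nearest net point to $f$, and let $W_k=(f_1,\dots,f_k)$. The entropy bound follows by summation, and every $g_j$ is good by (17).

**Step 2: Gaussian estimates.** For $I\subset\{1,\dots,m\}$, let
$$U_{k,I}=\sup_{\|v\|_X\le1}\Big|\sum_{j\in I}\xi_j\min\{\|u_{g_j}v\|_2,12t_k\}^2\Big|.$$
Let $w_{j,x}$ be the probabilities in Lemma 2.2 for $u_{g_j}$. The increments of this process are dominated by those of the Gaussian process $Ct_k\sum_{j\in I}\sum_x\sqrt{w_{j,x}}\,\xi_{j,x}\langle x,v\rangle$. The Sudakov–Fernique inequality and type 2 give $\mathbb EU_{k,I}\lesssim t_kT\sqrt{|I|}$. Also, $U_{k,I}$ is a $144t_k^2\sqrt{|I|}$-Lipschitz function of $\xi$.

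Each value $w$ of $W_k$ determines the set $I_k(w)=\{j:k(g_j)=k\}$. By Gaussian concentration, there are variables $\omega_{k,w}\ge0$ such that
$$U_{k,I_k(w)}\lesssim t_k\sqrt{|I_k(w)|}\,(T+t_k\omega_{k,w}),\qquad\mathbb Ee^{\omega_{k,w}^2/4}\le2.$$
Jensen's inequality gives
$$\tfrac14\mathbb E\omega_{k,W_k}^2-H(W_k)\le\ln\sum_w\mathbb P(W_k=w)\,\mathbb Ee^{\omega_{k,w}^2/4}\le\ln2.$$

Suppose that all $g_j$ are good. By (6), the maximum in (16) is at most $\sum_kU_{k,I_k(W_k)}$, and $\sum_kt_k^2|I_k(W_k)|\le R^2+1$. By Cauchy–Schwarz, this event contributes at most
$$C(R+1)\Big(T^2J+\sum_kt_k^2\big(H(W_k)+1\big)\Big)^{1/2}\lesssim(R+1)\sqrt\Lambda$$
to the expectation. The complementary event contributes at most $\|\sum_j|\xi_j|\|_{L_2}/m\le1$. This proves (16).

**Step 3: Conclusion.** Let $Z$ be the left side of (4). Since $R^2\le Z+m/S$, symmetrization and (16) give $\mathbb EZ\lesssim\sqrt{\Lambda(\mathbb EZ+m/S)}$. Therefore $\mathbb EZ\lesssim\Lambda+\sqrt{\Lambda m/S}$.

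The functions $g\mapsto\|u_gf\|_2^2$ take values in $[0,1]$ and have variance at most $1/S$. By Talagrand's concentration inequality [5, Chapter 12], with probability at least $1-\zeta$,
$$Z\lesssim\mathbb EZ+\sqrt{(m/S)\ln\zeta^{-1}}+\ln\zeta^{-1}.$$
Under (3), this gives (4). $\square$

## 5 Necessary numbers of measurements

In this section, $\varepsilon_i$ denotes the $i$th coordinate function on a discrete cube with the uniform measure.

### 5.1 The second logarithm

The sampler below adds a small bias at each of many amplitude levels. No single bounded function detects it, but its contributions to the energy add up.

*Proof of Theorem 1.7(a).* Let $G=\{\pm1\}^N$ act on $L_q(G)$ by translation. Let $u$ be integration against $N^{-1/2}\sum_i\varepsilon_i$, so that $1\le\alpha(u)\le\sqrt{q'}$. Take $s=N$. For $v\in G$, the function $f_v=\sum_iv_i\varepsilon_i$ satisfies
$$\|f_v\|_q\le\sqrt s,\qquad u_gf_v=N^{-1/2}\langle v,g\rangle,\qquad\|f_v\|_P=1.$$

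Put $B=\lceil\ln N\rceil$, $J=\lfloor\frac1{10}\log_4N\rfloor$ and $n_k=4^kB$. For large $N$, we have $n:=\sum_{k=1}^Jn_k\le N^{1/8}$. Choose $v$ uniformly. Given $v$, draw all samples independently as follows: $m-n$ are uniform, and for each $k\le J$, another $n_k$ have independent coordinates with means $2^{-k}v_i$.

We verify (1) with $\kappa=128$. Put $\varsigma^2=Ph^2$. The uniform samples contribute a factor of at most $\exp(m\varsigma^2/\kappa^2)$. If $m\varsigma^2\ge4n$, the biased samples contribute at most $e^{2n/\kappa}\le\exp(m\varsigma^2/2\kappa)$, and (1) follows.

Otherwise $\varsigma\le N^{-3/8}$. Let $\theta_k(v)$ be the conditional mean of $|h|$ at a sample of level $k$. Bonami's hypercontractive inequality [4] gives $\|\theta_k\|_{4^k}\le\varsigma$. Thus
$$\mathbb P\{\theta_k>N^{-1/4}\}\le N^{-4^k/8}\le e^{-n_k/16}.$$
If $k$ is the last index with $\theta_k>N^{-1/4}$, then $\sum_ln_l\theta_l\le2n_k+nN^{-1/4}$. If there is no such index, the sum is at most $nN^{-1/4}$. The biased samples therefore contribute at most
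$$e^{n\varsigma}\,\mathbb E\exp\Big(\frac2\kappa\sum_kn_k\theta_k\Big)\le e^{o(1)}\Big(1+\sum_ke^{-n_k/32}\Big)\le2.$$
This proves (1).

Given $v$, the sum $\sum_j(|u_{g_j}f_v|^2-1)$ has mean $(N-1)JB$ and variance $O(m+NJB)=o(N^2)$. By Chebyshev's inequality, it exceeds $NJB/2>\delta m$ with probability at least $1/2$. $\square$

### 5.2 The fourth power of the type constant

Draw $m$ independent uniform samples from a finite set $G$, and put $\mu=m/|G|$. Call a point *undersampled* if it occurs fewer than $(1-\delta)\mu$ times.

**Lemma 5.1.** *Let $N$ be large, $\delta\le1/4$ and $\mu\le c\delta^{-2}\ln N$. Any fixed set of $N-1$ points contains at least $\sqrt N/4$ undersampled points with probability at least $1-e^{-c\sqrt N}$.*

*Proof.* The reverse Chernoff bound [15] states that a count is at most $(1-\eta)\mu$ with probability at least $e^{-9\eta^2\mu}$, provided $\eta\le1/2$ and $\eta^2\mu\ge3$. If $\mu\ge12$, apply it with $\eta=\max\{2\delta,\sqrt{3/\mu}\}$. If $\mu<12$, the count is zero with probability at least $e^{-24}$. In both cases, a point is undersampled with probability at least $N^{-1/2}$. The indicators of these events are negatively associated, so Chernoff's inequality applies [9]. $\square$

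*Proof of Theorem 1.7(b).* Put $N=S$, and let $\mathbb Z_N$ act on $L_q(\{\pm1\}^N)$ by shifting coordinates. Let $u$ be integration against $\varepsilon_1$, and take $s=N$. The function $f=\sqrt N\varepsilon_i$ has $\|f\|_q=\sqrt s$ and $\|f\|_P=1$, and $u_gf$ is nonzero for exactly one $g$. By Lemma 5.1, we can choose $i$ so that this $g$ is undersampled. $\square$

For part (c), we combine $b$ amplitude levels, each of which gains a factor $b$. The location of each level encodes all choices made at the earlier levels. This prevents the gains from accumulating in the type constant.

*Proof of Theorem 1.7(c).* Let $G$ be the affine group of $\mathbb F_N$. It acts simply transitively on the pairs $(a,i)$ with $a\ne i$. It also acts on $\mathbb F_N\times\{\pm1\}^{\mathbb F_N}$, which we equip with the product of counting measure and uniform measure. For a function $y$ on this space, put
$$y_a=y(a,\cdot),\qquad\|y\|_0=\Big(\sum_a\|y_a\|_{L_b}^2\Big)^{1/2}.$$

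A *marking* $B$ of a set $A\subset\mathbb F_N$ assigns to each $a\in A$ a set $B_a\subset\mathbb F_N\setminus\{a\}$ of size $b$. Define
$$x_{a,i}=1_{\{a\}}\otimes\varepsilon_i,\qquad f_{A,B}=|A|^{-1/2}\sum_{a\in A}1_{\{a\}}\otimes\prod_{i\in B_a}(1+\varepsilon_i).$$
Each Riesz product here is nonnegative, has mean one, and has $L_{b'}$ norm two. Hence
$$\langle x_{a,i},f_{A,B}\rangle=|A|^{-1/2}1_{\{a\in A,\ i\in B_a\}},\qquad\langle|y|,f_{A,B}\rangle\le2|A|^{-1/2}\sum_{a\in A}\|y_a\|_{L_b}.\tag{18}$$

**Step 1: A tree of nearly disjoint sets.** Put $n_j=(160b^4)^j$. A *history* of length $j$ is a sequence $(A_1,B_1,\dots,A_j,B_j)$, where $A_l$ is a set of size $n_l$ assigned to the preceding history and $B_l$ is any marking of $A_l$.

A *node* $v$ of level $j\le b$ consists of an element $g\in G$ and a history of length $j-1$. Its set is $A_v=gA_j$, where $A_j$ is the set assigned to that history. Put $e_v=n_j^{-1/2}1_{A_v}$. We choose the assignments so that
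$$\langle e_v,e_{v'}\rangle\le\frac1{4b^2}\qquad\text{for all distinct nodes }v,v'.\tag{19}$$

For nodes of different levels, (19) follows from the sizes of the sets. At level $j$, assign independent uniformly random sets to the histories. There are at most $N^{6bn_{j-1}}$ pairs of nodes. A pair violating (19) has an intersection larger than $K:=40b^2n_{j-1}$.

Fix a pair, and reveal one of the assigned sets point by point, after revealing the other set if the histories differ. A violation requires at least $(K-1)/2$ points to fall into a set of size at most $2n_j$ determined by what was revealed earlier. This is clear for different histories. For equal histories, the intersection has the size of $A\cap hA$ for some $h\ne1$. Here $h$ has at most one fixed point, and each point belongs to at most two pairs $\{a,ha\}$, so the same conclusion holds.

The probability of a violation is thus at most $(4n_j^2/N)^{(K-1)/2}\le N^{-9b^2n_{j-1}}$. A union bound provides an assignment satisfying (19).

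**Step 2: The lattice and the failure of RIP.** Let $\mathcal F$ consist of all functions $\sigma(g)\sum_{j\le b}f_{A_j,B_j}$, over all $g$ and all histories of length $b$. Each such function comes with a path of $b$ nodes. Define an invariant lattice $X$ through its dual norm,
$$\|y\|_{X^*}=\max\Big\{\|y\|_0,\ \max_{f\in\mathcal F}\langle|y|,f\rangle\Big\}.$$
Take $u=x_{0,1}$. Its norm is one because $\sum_{j\ge1}n_j^{-1/2}\le1$, and its orbit runs through each $x_{a,i}$ with $a\ne i$ exactly once.

Every $f\in\mathcal F$ has $\|f\|_X\le1$. By (18), it also has $\|f\|_P^2\ge b^2/|G|$. So $f/\|f\|_P$ belongs to the model with $s=S=|G|/b^2$.

By Lemma 5.1 and a union bound, with probability at least $1/2$ every $a$ has $b$ undersampled pairs $(a,i)$. Use these pairs for all markings. The resulting $f$ has nonzero measurements only at undersampled points, so $\Delta>\delta$.

**Step 3: The type constant.** Let $Y=\sum_l\xi_ly_l$ be a Gaussian sum with $\sum_l\|y_l\|_{X^*}^2\le1$. By Kahane's inequality and the comparison of Rademacher and Gaussian sums, it suffices to show $\mathbb E\|Y\|_{X^*}\lesssim\sqrt b$.

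Put $w_a=\sum_l\|(y_l)_a\|_{L_b}^2$, so that $\sum_aw_a\le1$. Minkowski's inequality and the Gaussian moment bound give
$$\big\|\mathbb E|Y_a|\big\|_{L_b}\le\sqrt{w_a},\qquad\big(\mathbb E\|Y_a\|_{L_b}^b\big)^{1/b}\le\sqrt{bw_a}.\tag{20}$$
In particular, $\mathbb E\|Y\|_0\le\sqrt b$.

Let $z_v=\langle\sqrt w,e_v\rangle$. By (19), the Gram matrix of at most $4b^2$ nodes has norm at most two, so $\sum z_v^2\le2$ over any such family. Call $v$ *heavy* if $z_v>1/b$. Then there are fewer than $2b^2$ heavy nodes, and $\sum z_v\le\sqrt{2b}$ along every path.

Split each $f\in\mathcal F$ into the summands before, at, and after the last heavy node of its path. If the path has no heavy node, put all summands in the third part.

*Before the last heavy node.* This part is determined by the node, so there are fewer than $2b^2$ possibilities $f'$. By (18) and (20), each satisfies $\mathbb E\langle|Y|,f'\rangle\le2\sqrt{2b}$. Since $\|f'\|_X\le1$, the variable $\langle|Y|,f'\rangle$ is a 1-Lipschitz function of $\xi$. By Gaussian concentration, the expected maximum is $O(\sqrt b+\sqrt{\ln b})$.

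*At the last heavy node.* By (18), this summand contributes at most $2\|Y\|_0$.

*After the last heavy node.* Let $Y_a'=\|Y_a\|_{L_b}$ if this exceeds $2\sqrt{bw_a}$, and let $Y_a'=0$ otherwise. By (20), we have $\mathbb E(Y_a')^2\le2^{2-b}bw_a$. There are at most $b$ remaining nodes, and each has $z_v\le1/b$. By (18), they contribute at most $4\sqrt b+2b\|Y'\|_2$, which has expectation $O(\sqrt b)$.

Adding the three bounds gives $\mathbb E\|Y\|_{X^*}\lesssim\sqrt b$, and so $T^2\le Cb$. $\square$
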